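# Operators on which combined three-step methods with a weighted second step exceed order five in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Behl, González and Motsa proved ball convergence for a family of three-step methods described as being of order eight. We determine the operators $F$ for which this order is attained. We assume that the second substep is a third-order step given by an analytic weight, and that $F$ is of class $C^2$ with a nondegenerate second derivative. The order is required to hold uniformly for nearby right-hand sides. The best order available in the family is then at most five, exactly six, or infinite. It exceeds five exactly when $F$ solves an explicit third-order differential equation. It exceeds six only when $F$ is, up to affine maps, a power, an exponential or a logarithm on a commutative power-associative algebra, and we characterize the algebras that occur. For minimization in $\mathbb R^n$ with a positive definite Hessian, this leaves certain separable objectives and the logarithmic barriers of symmetric cones.

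**Mathematics Subject Classification (2010):** 65J15, 65H10, 47J25, 17C65, 17A05.

**Keywords:** Iterative method, local convergence, Banach space, order of convergence, saturation, Jordan algebra.

## 1. Introduction

Let $\mathbb X\ne\{0\}$ and $\mathbb Y$ be Banach spaces over $S=\mathbb R$ or $S=\mathbb C$. We consider the approximation of a solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F$ is a continuously Fréchet-differentiable operator from a neighbourhood of $x^*$ in $\mathbb X$ into $\mathbb Y$, and $F'(x^*)$ is invertible.

Argyros, Behl, González and Motsa [2] analysed the combined method

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=\phi(x_n,F(x_n),F'(x_n),F'(y_n)),\\
x_{n+1}&=z_n-\beta\big[(\beta-\alpha)F'(x_n)+\alpha F'(y_n)\big]^{-1}F(z_n),
\end{aligned}\tag{1.2}
$$

where $\alpha,\beta\in S$ and $\beta\neq0$. They leave $\phi$ free, assume that it has some order $m$, and obtain a convergence ball from conditions on $F'$. They call the method eighth-order, but their theorem does not establish this order. We ask how high the order can be made for a given operator by choosing $\phi$, $\alpha$ and $\beta$.

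The usual second substeps built from the four arguments of $\phi$ have the form

$$z_n=x_n-H\big(F'(x_n)^{-1}F'(y_n)-I\big)F'(x_n)^{-1}F(x_n).\tag{1.3}$$

By a *weight* we mean any power series over $S$, convergent near zero, of the form

$$H(t)=1-\tfrac12t+c_2t^2+c_3t^3+\cdots .\tag{1.4}$$

The first two coefficients are those which give (1.3) order three on smooth operators. For instance, $H(t)=2/(2+t)$ gives the method of Weerakoon and Fernando [16], and $H(t)=(2+t)/(2+2t)$ gives the harmonic mean method [9]. Throughout the paper, (1.2) is used with (1.3) and (1.4).

To see what can happen, consider $x^s=b$ with $b$ near $1$ and $s\neq0,1$. For real $x$, a suitable weight gives any prescribed order. For square matrices of size at least two, the best order is five when $s=3$ and six when $s=2$, while every order is still possible when $s=-1$. We show that this behaviour is governed by the equation

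$$F'''(x)(h,h,h)=3k\,F''(x)\big(h,\,F'(x)^{-1}F''(x)(h,h)\big),\qquad h\in\mathbb X,\tag{1.5}$$

with $k=4c_2-2$, and by the identities satisfied by the multiplication $F'(x)^{-1}F''(x)$.

Earlier studies mostly give sufficient conditions for an order. The gain of two orders from a last substep with $F'(y_n)$ appears in Cordero, Hueso, Martínez and Torregrosa [5]. Orders of related methods are derived in [12] from hypotheses on two derivatives. Manton [11] characterizes quadratic convergence of Newton's method. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [4, 3] bound the order that a method can have on all equations at once, whereas we determine it for each individual operator. Some exceptional operators are classical: Halley's method is exact for Möbius functions [14], and the super-Halley method has order four on quadratic equations [7]. We know of no earlier classification of this kind for systems.

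The case $k=\frac12$ of (1.5) has appeared outside numerical analysis. Hildebrand [8] related it, for gradients in finite dimension, to Jordan algebras and to the barriers of symmetric cones. The corresponding deformation of algebras occurs in the work of Sokolov and Svinolupov [15]. We make no claim to that link. Our contribution is the equivalence with the order of (1.2) and the treatment of all $k$ in Banach space.

Section 2 contains the classification and its proof. Applications and examples follow in Section 3.

## 2. Local order of convergence

We first introduce some parameters and scalar functions. Put

$$k=4c_2-2,\qquad \nu=\begin{cases}1,&\alpha\ne\beta,\\2,&\alpha=\beta.\end{cases}$$

Let $f_k$ be the solution of $f'f'''=3k(f'')^2$ with $f(0)=0$ and $f'(0)=f''(0)=1$. Thus $f_{1/3}(t)=\exp(t)-1$, $f_{2/3}(t)=-\log(1-t)$, and otherwise

$$f_k(t)=\frac{(1+(1-3k)t)^s-1}{2-3k},\qquad s=\frac{2-3k}{1-3k}.\tag{2.1}$$

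Define $W_k$ near zero by

$$W_k\big(f_k'(t)-1\big)=f_k^{-1}(t)/t.\tag{2.2}$$

Then $W_k(t)=1-\frac12t+\frac{k+2}{4}t^2+\cdots$, so $W_k$ is a weight with parameter $k$.

Let $x$ and $a$ be near $x^*$. One step of (1.2) for the equation $F(\cdot)=F(a)$, started at $x$, produces points $y$, $z$ and $x_+$. We write

$$h=y-x=F'(x)^{-1}(F(a)-F(x)),\qquad \tau=F'(x)^{-1}F'(y)-I,$$

so that $z=x+H(\tau)h$. By the inverse function theorem, we may use $(x,h)$ near $(x^*,0)$ as independent variables in place of $(x,a)$, and $\|h\|$ is comparable to $\|x-a\|$.

We say that the method *has order $p$* if there is a constant $C$ such that

$$\|x_+-a\|\le C\|x-a\|^p\quad\text{for all $x,a$ in a neighbourhood of }x^*.\tag{2.3}$$

The order is *exactly* $p$ if no larger exponent is possible. The order of the second substep is defined in the same way, with $z$ in place of $x_+$.

A *product* is a bounded symmetric bilinear map $\Gamma:\mathbb X\times\mathbb X\to\mathbb X$, not necessarily associative. We write $uv=L_uv=\Gamma(u,v)$ and $u^{n+1}=uu^n$. A product is called *power-associative*, *almost Jordan* or *Jordan* if it satisfies, respectively,

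$$u^2u^2=u^4,\tag{2.4}$$

$$3u(u^2v)=u^3v+2u(u(uv)),\tag{2.5}$$

$$u^2(uv)=u(u^2v).\tag{2.6}$$

Identity (2.5) was studied by Osborn [13]. By a theorem of Albert [1], in a commutative algebra of characteristic zero satisfying (2.4), each element generates an associative subalgebra. Hence a convergent power series without constant term can be evaluated at small elements.

Differentiating an identity $u^2u^2=\gamma u^4$ with respect to $u$ gives

$$4u^2(uv)=\gamma\big[u^3v+u(u^2v)+2u(u(uv))\big].\tag{2.7}$$

Since (2.6) implies (2.4), the case $\gamma=1$ shows that a product is Jordan if and only if it is power-associative and almost Jordan.

Finally, for small $w$ and for twice differentiable $F$, define the products

$$\Gamma^w=(I+L_w)^{-1}\Gamma,\qquad \Gamma_x=F'(x)^{-1}F''(x).$$

A *solution* of (1.5) is a $C^3$ operator satisfying it near $x^*$. We call a solution *elementary* if $\Gamma_x$ is power-associative for all $x$ near $x^*$. Our first theorem describes the solutions.

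**Theorem 2.1.** *Let $k\in S$, let $A_0\in L(\mathbb X,\mathbb Y)$ be invertible, and let $\Gamma$ be a product. Near $x^*$, equation (1.5) has at most one solution with $F(x^*)=0$, $F'(x^*)=A_0$ and $\Gamma_{x^*}=\Gamma$, and this solution is analytic. The following conditions are necessary and sufficient.*

| | *The solution exists* | *It exists and is elementary* |
|---|---|---|
| $k\in\{0,1\}$ | *always* | *$\Gamma^w$ is power-associative for all small $w$* |
| $k=\frac12$ | *$\Gamma$ is almost Jordan* | *$\Gamma$ is Jordan* |
| *other $k$* | *$\Gamma^w$ is almost Jordan for all small $w$* | *$\Gamma^w$ is Jordan for all small $w$* |

*An elementary solution satisfies, for $x$ near $x^*$ and small $h$,*

$$F(x+h)=F(x)+F'(x)f_k(h),\tag{2.8}$$

*where the powers of $h$ are taken in $\Gamma_x$.*

*Proof.* On the space of pairs $U=(A,\Gamma)$, consisting of a linear operator and a product, define the polynomial vector fields

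$$V_h(U)=\Big(AL_h,\ \ (u,v)\mapsto(k-1)h(uv)+k\,u(hv)+k\,v(hu)\Big).$$

By polarization, (1.5) says that $U(x)=(F'(x),\Gamma_x)$ satisfies

$$U'(x)h=V_h(U(x)).\tag{2.9}$$

For small $h$ and $0\le t\le1$, let $U(t,h)=(A(t,h),\Gamma(t,h))$ solve $\dot U=V_h(U)$ with initial value $(A_0,\Gamma)$. It is analytic in $h$, and $U(t,h)=U(1,th)$. Every solution of (2.9) with this initial value satisfies $U(x^*+h)=U(1,h)$. This proves uniqueness and analyticity.

Let $\partial_u$ denote differentiation along $V_u$. We have

$$\partial_u(Av)=A(uv),\quad \partial_u[A(vw)]=AN_3(u,v,w),\quad \partial_d[AN_3(u,v,w)]=AN_4(d,u,v,w),$$

where

$$
\begin{aligned}
N_3(u,v,w)&=k\,[u(vw)+v(wu)+w(uv)],\\
N_4(d,u,v,w)&=k^2\,\Sigma(d,u,v,w)+k(k-1)R(d;u,v,w),\\
R(d;u,v,w)&=u(d(vw))+v(d(wu))+w(d(uv)).
\end{aligned}\tag{2.10}
$$

Here $\Sigma$ is the sum of all fifteen commutative monomials containing each of $d,u,v,w$ once. The formula for $N_4$ follows by summing
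$$\partial_d[A(u(vw))]=AN_3(d,u,vw)+A(u\,\partial_d(vw))$$
cyclically over $u,v,w$ and multiplying by $k$.

The forms $N_3$ and $\Sigma$ are symmetric, and $R$ is symmetric in its last three arguments. The full symmetrization of $R$ takes the value $\frac14R(v;u,u,u)+\frac34R(u;v,u,u)$ at $(v,u,u,u)$. So $R$ is symmetric if and only if $R(v;u,u,u)=R(u;v,u,u)$, which is (2.5). Therefore

$$N_4\text{ is symmetric}\iff k\in\{0,1\}\text{ or the product is almost Jordan.}\tag{2.11}$$

If a solution exists, then $N_4=F'(x)^{-1}F''''(x)$, so $N_4$ is symmetric at $U(1,h)$ for all small $h$.

Conversely, assume this symmetry. At these points the commutator $[\partial_d,\partial_u]$ annihilates $A$ and $A\Gamma$. Since $A$ is invertible, it also annihilates $\Gamma$, so the vector fields commute there. For $u\in\mathbb X$, the function $Z(t)=D_hU(t,h)u-tV_u(U(t,h))$ then satisfies

$$\dot Z=V_h'Z+t\,(V_h'V_u-V_u'V_h)=V_h'Z,\qquad Z(0)=0.$$

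Hence $Z=0$, and $U(1,\cdot)$ solves (2.9). As $\partial_u(Av)$ is symmetric in $u,v$, the operator $F(x^*+h)=\int_0^1A(t,h)h\,dt$ has derivative $A(1,h)$. It is the required solution.

Next we identify the products $\Gamma(1,h)$. Fix $h$ and solve

$$\dot P=kPL_h,\quad P(0)=I,\qquad \dot w=(1-2k)Ph,\quad w(0)=0,$$

where $L_h$ refers to $\Gamma(t,h)$. By the definition of $V_h$, the product $\widetilde\Gamma=P\,\Gamma(t,h)(P^{-1}\cdot,P^{-1}\cdot)$ satisfies

$$\tfrac{d}{dt}\widetilde\Gamma(u,v)=(2k-1)\widetilde\Gamma\big(Ph,\widetilde\Gamma(u,v)\big)=-\widetilde\Gamma\big(\dot w,\widetilde\Gamma(u,v)\big).$$

The product $\Gamma^{w(t)}$ satisfies the same equation with the same initial value. Thus

$$\Gamma(1,h)\ \text{ is isomorphic to }\ \Gamma^{w(1)}.\tag{2.12}$$

If $k=\frac12$, then $w=0$. Otherwise $h\mapsto w(1)$ has derivative $(1-2k)I$ at zero, so it maps neighbourhoods of zero onto neighbourhoods of zero. The table now follows from (2.11) and (2.12).

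Finally, repeated use of (2.9) expresses $F'(x)^{-1}F^{(n)}(x)(h,\dots,h)$ as a linear combination of bracketings of $n$ factors $h$. The coefficients depend only on $k$ and $n$. The scalar solution $f_k$ shows that their sum is $f_k^{(n)}(0)$. If $\Gamma_x$ is power-associative, every bracketing equals $h^n$, and we obtain (2.8). $\square$

We can now state the main result.

**Theorem 2.2.** *Let $F$ be of class $C^2$ near $x^*$, with $F(x^*)=0$ and $F'(x^*)$ invertible. Suppose that, for the product $\Gamma_{x^*}$,*

$$L_e\ \text{ and }\ L_{e^2}\ \text{ are invertible for some }e\in\mathbb X.\tag{2.13}$$

*Consider method (1.2) with the substep (1.3) and a weight (1.4), and understand order in the sense of (2.3).*

*(a) If $F''$ is Lipschitz near $x^*$, the method has order $3+\nu$.*

*(b) The method has an order greater than $3+\nu$ if and only if $F$ solves (1.5). In that case it has order $4+\nu$.*

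*(c) The method has an order greater than $4+\nu$ if and only if $F$ is an elementary solution of (1.5) and $8c_3+3k+5=0$.*

*(d) Let $F$ be an elementary solution. If $H=W_k$, then $z=x_+=a$. If $H-W_k$ has a zero of finite multiplicity $n$ at the origin, the order is exactly $n+1+\nu$.*

*In particular, the method has order eight if and only if $F$ is an elementary solution of (1.5) and $H(t)-W_k(t)=O(t^{7-\nu})$. The supremum of the order over all $H$, $\alpha$, $\beta$ is at most five, exactly six, or infinite.*

*Proof.* **Step 1. The last substep.** Put $\lambda=\alpha/\beta$ and

$$B=(1-\lambda)F'(x)+\lambda F'(y),\qquad M=\int_0^1F'(a+\theta(z-a))\,d\theta.$$

Then $x_+-a=B^{-1}(B-M)(z-a)$. In this step, products are taken in $\Gamma_{x^*}$ and $(x,h)\to(x^*,0)$. By the continuity of $F''$, both $a-x$ and $z-x$ equal $h-\frac12h^2+o(\|h\|^2)$. Hence

$$y-a=\tfrac12h^2+o(\|h\|^2),\qquad z-a=o(\|h\|^2).$$

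Since $B-M=(1-\lambda)(F'(x)-F'(y))+(F'(y)-M)$, we get

$$F'(x^*)^{-1}(B-M)=\begin{cases}(\lambda-1)L_h+o(\|h\|),&\lambda\ne1,\\ \frac12L_{h^2}+o(\|h\|^2),&\lambda=1.\end{cases}$$

It follows that, for $(x,h)$ near $(x^*,0)$,

$$\|x_+-a\|\le C\|h\|^\nu\|z-a\|.\tag{2.14}$$

By (2.13), there are also $c>0$ and an open cone $K=\{tu:t>0,\ \|u-e\|<\eta\}$ such that, for these $(x,h)$,

$$\|x_+-a\|\ge c\|h\|^\nu\|z-a\|\qquad\text{if }h\in K.\tag{2.15}$$

**Step 2. The differential equation.** Define

$$T(x,y)=F(y)-F(x)-\tfrac12\big(F'(x)+F'(y)\big)(y-x).$$

We have $F(a)=F(x)+F'(x)h$, $F'(y)=F'(x)(I+\tau)$, $\tau=O(\|h\|)$, and $z-y=(-\frac12\tau+c_2\tau^2)h+O(\|h\|^4)$. Expanding $F(z)$ about $y$ gives

$$F(z)-F(a)=T(x,y)+\tfrac k4F'(x)\tau^2h+O(\|h\|^4).\tag{2.16}$$

If $F''$ is Lipschitz, then $T(x,y)=O(\|h\|^3)$. So $z-a=O(\|h\|^3)$, and (2.14) proves (a).

Suppose now that the order exceeds $3+\nu$. By (2.15), there is $m>3$ with

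$$\|z-a\|\le C\|h\|^m\qquad\text{for $x$ near $x^*$ and small }h\in K.\tag{2.17}$$

Let $Q(x)=F'(x)N_3$, where $N_3$ is formed with $\Gamma_x$. This symmetric trilinear map depends continuously on $x$. By (2.16) and (2.17), for each $u\in K$,

$$t^{-3}T(x,x+tu)\longrightarrow-\tfrac1{12}Q(x)(u,u,u)\qquad(t\to0^+),$$

and the convergence is bounded in $x$.

Given $u_1,u_2,u_3\in\mathbb X$, restrict $F$ to a translate of the real span $E$ of $e,u_1,u_2,u_3$, and compose it with a continuous linear functional. For $u\in E$, Taylor's formula applied to test functions shows that $t^{-3}T(x,x+tu)$ converges in distributions to $-\frac1{12}D_u^3F$, where $D_u$ is the directional derivative. Hence $D_u^3F=Q(u,u,u)$ for $u\in K\cap E$.

Both sides are cubic polynomials in $u$, and $K\cap E$ is open and nonempty in $E$. The identity therefore holds for all $u\in E$, and polarization gives

$$D_{u_1}\big[F''(u_2,u_3)\big]=Q(u_1,u_2,u_3)$$

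in distributions. Since $F''$ and $Q$ are continuous, we may mollify, integrate along a segment and pass to the limit. The vectors and the functional were arbitrary, so

$$F''(x+u)-F''(x)=\int_0^1Q(x+\theta u)(u,\cdot,\cdot)\,d\theta.$$

Thus $F$ is of class $C^3$ and $F'''=Q$, which is (1.5).

**Step 3. The error for a solution of (1.5).** Such an $F$ is analytic by Theorem 2.1. Products are now taken in $\Gamma_x$. From (2.10),

$$N_3(h,h,h)=3kh^3,\qquad N_3(h,h,h^2)=k(2h^4+h^2h^2),$$

$$N_4(h,h,h,h)=(15k^2-3k)h^4+3k^2h^2h^2.$$

The vector $u=a-x$ satisfies $h=u+\frac12u^2+\frac16N_3(u,u,u)+\frac1{24}N_4(u,u,u,u)+\cdots$. Also $\tau=L_h+\frac12N_3(h,h,\cdot)+\frac16N_4(h,h,h,\cdot)+\cdots$. Up to terms $O(\|h\|^5)$, uniformly in $x$, we obtain

$$
\begin{aligned}
a-x&=h-\tfrac12h^2+\tfrac{1-k}2h^3-\tfrac{(1-k)(4-5k)}8h^4-\tfrac{(1-k)^2}8h^2h^2,\\
\tau h&=h^2+\tfrac{3k}2h^3+\tfrac{5k^2-k}2h^4+\tfrac{k^2}2h^2h^2,\\
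\tau^2h&=h^3+\tfrac{5k}2h^4+\tfrac k2h^2h^2,\qquad\qquad \tau^3h=h^4.
\end{aligned}
$$

Substituting into $z-x=H(\tau)h$, with $c_2=(k+2)/4$, gives

$$z-a=\tfrac18\big(h^2h^2-\gamma h^4\big)+O(\|h\|^5),\qquad\gamma=-(8c_3+3k+4).\tag{2.18}$$

Together with (2.14), this completes (b) and proves the sufficiency in (c).

**Step 4. Necessity in (c).** Suppose that the order exceeds $4+\nu$. Then $F$ solves (1.5) by (b). By (2.15), the quartic term in (2.18) vanishes on $K$, and hence on $\mathbb X$. So

$$u^2u^2=\gamma u^4\quad\text{in $\Gamma_x$, for all $x$ near }x^*.\tag{2.19}$$

It remains to show that $\gamma=1$. We work in $\Gamma=\Gamma_{x^*}$, where $e^5=L_e^4e\neq0$. Moreover $\gamma\ne0$, since otherwise (2.7) would give $L_{e^2}L_e=0$.

Let $k\ne\frac12$. By (2.12), identity (2.19) holds in $\Gamma^{te}=\Gamma-tL_e\Gamma+O(t^2)$ for small $t$. Take $u=e$ and differentiate at $t=0$. This gives $e(e^2e^2)+2e^2e^3=3\gamma e^5$, so $e^2e^3=\gamma e^5$. Now (2.7) with $u=e$ and $v=e^2$ reads

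$$4\gamma e^5=\gamma(2\gamma+2)e^5.$$

Hence $\gamma=1$.

Let $k=\frac12$. Then (2.5) holds by Theorem 2.1, and (2.7) becomes

$$L_{e^2}L_e=\gamma L_eL_{e^2}.$$

Applying this to $e^2$ gives $e^2e^3=\gamma^2e^5$. Identity (2.5) with $u=e$ and $v=e^2$ then gives $3\gamma=\gamma^2+2$, so $\gamma\in\{1,2\}$. If $\gamma=2$, then $L_{e^2}L_e^nL_{e^2}^{-1}=2^nL_e^n$. Taking norms, $2^n\le\|L_{e^2}\|\,\|L_{e^2}^{-1}\|$ for every $n$, which is impossible. Hence again $\gamma=1$.

**Step 5. Proof of (d).** Fix $x$ and $h$. The closed subalgebra of $(\mathbb X,\Gamma_x)$ generated by $h$ is associative. By (2.8), $a-x=f_k^{-1}(h)$, and $\tau$ acts on this subalgebra as multiplication by $f_k'(h)-1$. By (2.2),

$$z-a=(H-W_k)(\tau)\,h.$$

This vanishes if $H=W_k$, and then $x_+=a$. Otherwise it equals $\delta h^{n+1}+O(\|h\|^{n+2})$ with $\delta\neq0$, uniformly in $x$. Estimate (2.14) gives order $n+1+\nu$. Since $e^{n+1}\ne0$, estimate (2.15) with $x=x^*$ and $h=te$ excludes every larger order.

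The last two assertions of the theorem follow from (b), (c) and (d), since $\nu\le2$. $\square$

In [2, (2.11)] the order $m$ of the second substep is a hypothesis, stated next to conditions on $F'$ alone. The next result shows what this hypothesis contains when it holds for nearby right-hand sides. It needs no nondegeneracy.

**Theorem 2.3.** *Let $F$ be of class $C^1$ near $x^*$, with $F'(x^*)$ invertible, and let $H$ be a weight. In the sense of (2.3), the substep (1.3) has order three if and only if $F''$ exists and is Lipschitz near $x^*$. It has an order greater than three if and only if $F$ solves (1.5), and then $F$ is analytic.*

*Proof.* Formulas (2.16) and (2.18), and the passage from (2.17) to (1.5), did not use (2.13). So it suffices to show that order three implies a Lipschitz second derivative. For $S=\mathbb C$ the operator is holomorphic, so let $S=\mathbb R$.

For $\bar x$ near $x^*$ put $G(u)=F'(\bar x+u)-F'(\bar x)$ and $\omega(r)=\sup_{\|u\|\le r}\|G(u)\|$. The constants below do not depend on $\bar x$.

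Let $x,y$ lie within a small distance $r$ of $\bar x$. Then $z-y=-\frac12\tau h+O(r\omega(r)^2)$, and so $F(z)-F(a)=T(x,y)+O(r\omega(2r)^2)$. Order three gives

$$\|T(x,y)\|\le Cr\big(r^2+\omega(2r)^2\big).$$

On the other hand,

$$T(\bar x,\bar x+u)+T(\bar x+u,\bar x+v)+T(\bar x+v,\bar x)=\tfrac12\big(G(v)u-G(u)v\big).$$

Apply this with $u=u_1,\ u_2,\ u_1+u_2$ and $\|v\|=r$. Since $G(v)u$ is linear in $u$, we obtain

$$\|G(u_1+u_2)-G(u_1)-G(u_2)\|\le C\big(r^2+\omega(4r)^2\big),\qquad\|u_1\|,\|u_2\|\le r.\tag{2.20}$$

Choose $\varepsilon>0$ with $2^{-1/4}+3C\varepsilon<1$, and restrict $\bar x$ and $r$ so that $\omega(4r)\le\varepsilon$. Taking $u_1=u_2$ gives

$$\omega(r)\le\tfrac12\omega(2r)+C\varepsilon\,\omega(4r)+Cr^2.$$

Induction over dyadic radii yields $\omega(r)=O(r^{3/4})$. The right side of (2.20) is therefore $O(r^{3/2})$.

We now use a limit of the type introduced by Hyers [10]. By (2.20), $\Lambda u=\lim_n2^nG(2^{-n}u)$ exists, is additive, and satisfies $G(u)-\Lambda u=O(\|u\|^{3/2})$. Being bounded near zero, $\Lambda$ is a bounded linear map. Thus $F''(\bar x)=\Lambda$ and $\omega(r)=O(r)$.

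The right side of (2.20) is now $O(r^2)$, and the same argument gives $G(u)=F''(\bar x)u+O(\|u\|^2)$. Comparing these expansions at $\bar x$ and $\bar x'$, with $\|u\|=\|\bar x-\bar x'\|$, shows that $F''$ is Lipschitz. $\square$

**Remark 2.4.** (a) In finite dimension, (2.13) only says that $\det F''(x^*)(u,\cdot)$ is not identically zero in $u$, which is true for a generic second derivative. Indeed, if $L_u$ is invertible, then squaring is an open map near $u$. So neither of the polynomials $\det L_v$ and $\det L_{v^2}$ vanishes identically.

(b) For $k=0$, equation (1.5) says that $F$ is a polynomial of degree at most two. For $k=1$ it says the same of $F^{-1}$, since the cubic term of $a-x$ is $\frac12h^3-\frac16F'(x)^{-1}F'''(x)(h,h,h)$.

(c) If $\Gamma$ is associative, so is every $\Gamma^w$. Hence each commutative Banach algebra gives an elementary solution for every $k$.

(d) Suppose that $q^2=q$ and $qv=\mu v$ with $v\ne0$. Each of (2.4) and (2.5) forces $\mu\in\{0,\frac12,1\}$; for (2.4), use (2.7). In $\Gamma^{tq}$, the idempotent $(1+t)q$ has the eigenvalue $(1+t)\mu/(1+t\mu)$. Therefore, if $\mu=\frac12$, the product $\Gamma^{tq}$ is neither power-associative nor almost Jordan for small $t\ne0$.

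(e) Condition (2.13) cannot be dropped. For any $g\in C^1(\mathbb R)$, one step of (1.2) is exact for $F(\xi_1,\xi_2)=(\xi_1+g(\xi_2),\xi_2)$. The second coordinate of $z$ is already correct, and the last substep corrects the first.

(f) The right-hand side must be allowed to vary. Let $x^*=a=0$ and $F'(0)=I$. Adding a homogeneous polynomial $P$ of degree $n\ge3$ to a polynomial $F$ changes $z$ by $(\frac n2-1)P(x)+O(\|x\|^{n+1})$. So any order can be produced at one solution, whatever $F''(0)$ is.

(g) Some restriction on $\phi$ is also needed, since a rule designed for one $F$ could contain $F^{-1}$. The Newton substep in [2, Remark 2.2(e)] uses $F(y_n)$, which is not an argument of $\phi$ in (1.2). It is not covered here.

## 3. Examples and applications

We now apply Section 2 to three kinds of equations. The *best order* is the supremum over all weights and all $\alpha,\beta$.

**Example 3.1.** Let $F=\nabla\Phi$, where $\Phi$ is of class $C^3$ near $x^*\in\mathbb R^n$. Suppose that $\Phi''(x^*)$ is positive definite and that $\det F''(x^*)(u,\cdot)\not\equiv0$. We claim that order eight is attainable if and only if, after an affine change of variables and the addition of an affine function, $\Phi$ is locally

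$$\sum_{i=1}^nm_i\int_0^{\xi_i}f_k(t)\,dt\qquad\text{or}\qquad-\sum_im_i\log\det\nolimits_i\xi_i,\qquad m_i>0.\tag{3.1}$$

In the second formula, $\xi_i$ ranges over the cone of a simple Euclidean Jordan algebra. For every other $\Phi$, the best order is six if $\Phi$ or its Legendre transform is a cubic polynomial, and at most five otherwise.

To prove this, put $\langle u,v\rangle=\Phi''(x)(u,v)$. Then $\langle uv,w\rangle=\Phi'''(x)(u,v,w)$, so every $L_u$ is self-adjoint. Identities (2.5) and (2.7), the latter with $\gamma=1$, read

$$3L_uL_{u^2}=L_{u^3}+2L_u^3,\qquad 4L_{u^2}L_u-L_uL_{u^2}=L_{u^3}+2L_u^3.$$

Taking adjoints in either one gives (2.6). So every solution of (1.5) with $k\notin\{0,1\}$ is elementary, and every elementary solution has a Jordan product. By Theorem 2.2 and Remark 2.4(b), it remains to identify the elementary solutions with (3.1). We work at $x=x^*$.

We first show that the algebra has a unit. The operator $L_e$ is bijective on the subalgebra generated by $e$, so this subalgebra has a unit $q$. The Peirce decomposition [6, Chapter IV], applied after adjoining a unit if necessary, splits $\mathbb R^n$ into the eigenspaces $X_1,X_{1/2},X_0$ of $L_q$. They satisfy $X_1X_0=0$ and $X_{1/2}X_{1/2}\subset X_1+X_0$. Since $e\in X_1$ and $L_e$ is invertible, $X_0=0$. For $v\in X_{1/2}$, the identity $v^2(vq)=v(v^2q)$ gives $v^3=0$. Then $\langle v^2,v^2\rangle=\langle v^3,v\rangle=0$, and $\langle v,v\rangle=2\langle v^2,q\rangle=0$. Thus $q$ is a unit, and we have a Euclidean Jordan algebra.

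Such an algebra is an orthogonal direct sum of simple ideals. On each of them, the inner product is a positive multiple of $\operatorname{tr}(uv)$, and the gradient of $\log\det$ with respect to $\operatorname{tr}(uv)$ is the inverse. Every simple ideal other than $\mathbb R$ has an idempotent with eigenvalue $\frac12$. For these facts see [6, Chapters III and IV].

If $k\ne\frac12$, Theorem 2.1 and Remark 2.4(d) force all the ideals to be $\mathbb R$. Then (2.8) gives the first formula in (3.1). If $k=\frac12$, then $f_k(h)=2(q-\frac12h)^{-1}-2q$, and (2.8) gives the second formula with $\xi=q-\frac12h$.

Conversely, both formulas give gradients of the form (2.8) at the base point. The product is associative in the first case, and Jordan with $k=\frac12$ in the second. By Theorem 2.1 these gradients are elementary solutions.

**Example 3.2.** Let $\mathbb X=\mathbb Y$ be the space of real $n\times n$ matrices, $n\ge2$. Let $F(x)=g(x)-g(I)$ near $x^*=I$, where $g$ is $\exp$, $\log$, or $x^s$ with $s\ne0,1$.

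The product $\Gamma_I$ is a nonzero multiple of the symmetrized matrix product. It is Jordan, it satisfies (2.13) with $e=I$, and it has an idempotent with eigenvalue $\frac12$. Restricting to scalar matrices shows that (1.5) can hold only with $k=g'g'''/(3(g'')^2)$. For $g(x)=x^{-1}$ we have $F(I+h)=F'(I)f_{1/2}(h)$ in $\Gamma_I$. Theorems 2.1 and 2.2, with Remark 2.4(b) and (d), give the following table.

| $g(x)$ | $k$ | best order |
|---|---|---|
| $x^{-1}$ | $\frac12$ | infinite |
| $x^2$, $x^{1/2}$ | $0$, $1$ | $6$ |
| other powers, $\exp x$, $\log x$ | other values | $5$ |

In the first row the exact weight is

$$W_{1/2}(t)=\frac1{2-(1+t)^{-1/2}}=1-\frac t2+\frac58t^2-\frac{13}{16}t^3+\frac{137}{128}t^4-\frac{363}{256}t^5+\cdots .$$

Let $H$ be its Taylor polynomial of degree four, and let $\alpha=\beta$. By Theorem 2.2(d), method (1.2) then has order exactly eight for this operator.

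**Example 3.3.** The system in [2, Example 3.2] is

$$F(\xi_1,\xi_2,\xi_3)=\Big(\exp(\xi_1)-1,\ \ \frac{\exp(1)-1}{2}\,\xi_2^2+\xi_2,\ \ \xi_3\Big)^T,\qquad x^*=0.$$

The method acts on each coordinate separately and solves the third equation exactly. Its order is therefore that of the first two equations, which satisfy (2.13). The first component solves (1.5) only for $k=\frac13$, and the second only for $k=0$. By Theorem 2.2(a) and (b), for every weight the order in the sense of (2.3) is exactly five if $\alpha=\beta$, and exactly four otherwise.
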